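# Sharp limits on over-relaxation in interior point image reconstruction with upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrne's block-iterative interior point algorithm (IPA) can be used to minimize the Kullback–Leibler distance $KL(Px,y)$ subject to pixel bounds $0<\alpha_j\le x_j\le\beta_j$. Its step lengths are justified by a convexity condition. We ask by what factor $\lambda$ these steps can be lengthened when all that is known is that $\beta_j/\alpha_j\le\kappa$. Write $K=\log\kappa$.

The algorithm converges for all consistent data, all choices of blocks and all interior starting images if and only if $\lambda\le\lambda^*(\kappa)$. The threshold is determined by an explicit minimization in one variable, and $\lambda^*(\kappa)=1+(\log K+o(1))/K$ as $\kappa\to\infty$. Above it, a problem with two pixels fails for an open set of starting images.

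For a single block the admissible excess $\lambda-1$ is asymptotically twice as large. When $\kappa$ is large enough, the algorithm converges for all data, consistent or not, if $0\le(\lambda-1)K\le2\log K-17$. It has a nonconstant periodic orbit for some consistent data if $(\lambda-1)K\ge2\log K+2\log\log K$.

## 1. Introduction

An image reconstructed from limited data is often required to respect prior bounds on its pixels. Let $P$ be a non-negative $I$ by $J$ matrix with no zero row and with all column sums equal to one. Let $y$ be a positive vector, and let $0<\alpha_j<\beta_j$. We wish to minimize $h(x)=KL(Px,y)$ over the box $[\alpha,\beta]$, where $KL(a,b)=\sum_i(a_i\log(a_i/b_i)+b_i-a_i)$.

Byrne [2] treats this problem as a case of his IPA, enforcing the bounds through the function

$$F(x)=\sum_j\big[(x_j-\alpha_j)\log(x_j-\alpha_j)+(\beta_j-x_j)\log(\beta_j-x_j)\big].$$

The rows are divided into nonempty blocks $B_1,\dots,B_N$. We write $\sum^n$ for summation over $i\in B_n$, and set $t_n=\max_j\sum^nP_{ij}$. We study the iteration [2, equation (6.2)] with a relaxation factor $\lambda>0$ inserted.

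**Algorithm 1.1 (The relaxed IPA).** *Choose $\alpha<x^0<\beta$. At step $k$ use block $n=k\ (\mathrm{mod}\ N)+1$, and define $x^{k+1}$ by*

$$\log\frac{x_j^{k+1}-\alpha_j}{\beta_j-x_j^{k+1}}=\log\frac{x_j^k-\alpha_j}{\beta_j-x_j^k}+\frac{\lambda}{t_n}\sum\nolimits^nP_{ij}\log\frac{y_i}{(Px^k)_i}.\tag{1.1}$$

We call the data *consistent* if $Px=y$ for some $x\in[\alpha,\beta]$. For $\lambda=1$, theorem 6.1 of [2] gives convergence when the data are consistent, and for all data when $N=1$. Byrne reports that longer steps accelerate the IPA, and he advises taking them as long as convexity permits. Our subject is how much longer they can be.

Throughout, $\kappa>1$ and $K=\log\kappa$, and every box satisfies $\beta_j\le\kappa\alpha_j$ for all $j$. Define

$$q(R)=\frac{e^{\lambda R}-1}{\lambda Re^R},\qquad \kappa^*(\lambda)=1+\inf_{R>0,\ q(R)>1}\ \frac{\lambda R(e^R-1)}{\log q(R)-1+1/q(R)},\tag{1.2}$$

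where an empty infimum is $+\infty$. Let $\lambda^*(\kappa)$ be the largest $\lambda$ with $\kappa\le\kappa^*(\lambda)$.

We show that $\lambda^*(\kappa)$ is the exact threshold for convergence on consistent data when the number of blocks is unrestricted (theorems 4.1 and 4.2). It satisfies $\lambda^*(\kappa)-1\sim(\log K)/K$. For $N=1$ the threshold is instead $1+(2+o(1))(\log K)/K$ (theorems 3.1 and 3.2).

The convexity condition of [2] is now called relative smoothness [1, 6]. Already for one pixel with $\beta/\alpha=\kappa$, the function $F-\lambda h$ is convex only when

$$\lambda\le\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.\tag{1.3}$$

Bauschke, Bolte and Teboulle [1] enlarge the range of steps by the factor $1+\inf_{x\ne z}D_F(x,z)/D_F(z,x)$, where $D_F$ is the Bregman distance. For our $F$ that infimum is zero. The analysis of the box-constrained problem by Raus, Elshiaty and Petra [7] also rests on relative smoothness. The following rounded numerical values, which are not used in the proofs, compare (1.2) with (1.3).

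| $\kappa$ | bound (1.3) | $\lambda^*(\kappa)$ |
|---|---|---|
| $175$ | $1.16$ | $2$ |
| $1.1\times10^4$ | $1.02$ | $1.5$ |
| $6.3\times10^7$ | $1.0003$ | $1.25$ |

The closest earlier arguments concern matrix scaling. Thibault *et al* [8] adapt the relaxation factor in Sinkhorn's algorithm by a scalar test which ensures that a Kullback–Leibler distance decreases. Proposition 2.1(a) below is a test of that kind for $F$. Lehmann *et al* [4] give a sufficient range of fixed factors for Sinkhorn's algorithm in terms of Birkhoff's contraction coefficient.

Two devices in our examples are also borrowed. Slowly turning projections move a point at little cost, as in Hundal's example [3]. Periodic orbits that rotate the coordinates occur in Ma's counterexample for Bregman Douglas–Rachford splitting, as described by Lemley [5].

## 2. The Bregman distance and a one-pixel example

### 2.1. The change in distance at one step

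Write $u=\nabla F(x)$, so that the left side of (1.1) is $u_j^{k+1}$. Then $x_j=X_j(u_j)=\Phi_j'(u_j)$, where

$$X_j(u)=\frac{\alpha_j+\beta_je^u}{1+e^u},\qquad\Phi_j(u)=\alpha_ju+(\beta_j-\alpha_j)\log(1+e^u).$$

We have

$$0<\frac{X_j'}{X_j}=\frac{(X_j-\alpha_j)(\beta_j-X_j)}{(\beta_j-\alpha_j)X_j}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}<1.\tag{2.1}$$

Hence $X_j(u+s)\le e^sX_j(u)$ for $s\ge0$, with the reverse inequality for $s\le0$. Integration gives, for every real $\theta$,

$$\Phi_j(u+\theta)-\Phi_j(u)\le X_j(u)(e^\theta-1).\tag{2.2}$$

For $z\in[\alpha,\beta]$, the Bregman distance is $D_F(z,x)=KL(z-\alpha,x-\alpha)+KL(\beta-z,\beta-x)$. It differs from $\sum_j(\Phi_j(u_j)-z_ju_j)$ by a function of $z$ alone. Therefore

$$D_F(z,x^{k+1})-D_F(z,x^k)=\sum_j\big[\Phi_j(u_j^{k+1})-\Phi_j(u_j^k)\big]-\langle z,u^{k+1}-u^k\rangle.\tag{2.3}$$

**Lemma 2.1.** *Let $\hat x\in[\alpha,\beta]$ and $Z=\{z\in[\alpha,\beta]:Pz=P\hat x\}$. Suppose that $D_F(\hat x,x^k)$ converges and that $\{x^k\}$ has a cluster point $x^*\in Z$. Then $x^k\to x^*$, and $x^*$ is the unique minimizer of $D_F(\cdot,x^0)$ on $Z$.*

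**Proof.** Since $u^{k+1}-u^k$ lies in the range of $P^T$, the quantity (2.3) is the same for all $z\in Z$. Thus $D_F(x^*,x^k)$ converges. It tends to zero along a subsequence, so its limit is zero and $x^k\to x^*$. For $z\in Z$ we obtain $D_F(z,x^0)-D_F(x^*,x^0)=\lim D_F(z,x^k)\ge0$. Uniqueness follows from strict convexity. □

### 2.2. A single pixel

Take $I=J=1$, write $x=X(u)$, and suppose that $y=xe^R$ lies in the box. By (2.3), one step from $x$ reduces $D_F(y,\cdot)$ by

$$G(x,R)=\lambda Re^Rx-\big[\Phi(u+\lambda R)-\Phi(u)\big].\tag{2.4}$$

We use this formula to define $G$ for all real $R$. It extends continuously to $x=\alpha$ and $x=\beta$, where it equals $\lambda R(e^R-1)x$. The next result is proved in the appendix.

**Proposition 2.1.**

*(a) If $\beta/\alpha\le\kappa^*(\lambda)$, then $G(x,R)\ge0$ for all $x\in[\alpha,\beta]$ and all $R$, with strict inequality when $R<0$.*

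*(b) Let $\lambda>1$. Then $\kappa^*=\kappa^*(\lambda)$ lies in $(1,\infty)$, and $\lambda(\sqrt{\kappa^*}-1)/(\sqrt{\kappa^*}+1)<2$. There are $u_0$ and $R_0>0$, depending only on $\lambda$, such that $G(X(u_0),R_0)$ is a positive multiple of $\kappa^*-\beta/\alpha$.*

*(c) The set of $\lambda$ with $\kappa\le\kappa^*(\lambda)$ is an interval $(0,\lambda^*(\kappa)]$ containing $1$. As $\kappa\to\infty$, $(\lambda^*(\kappa)-1)K=\log K+o(1)$.*

## 3. The relaxed IPA: the case of $N=1$

### 3.1. Convergence

When $\lambda>\lambda^*(\kappa)$, the distance to a solution may increase at some steps. With a single block, however, the rows that caused an overshoot act again at once and undo most of it. We therefore estimate two steps together.

**Theorem 3.1.** *There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$, $N=1$ and $0\le(\lambda-1)K\le2\log K-17$. Then, for all data and every $\alpha<x^0<\beta$, the sequence $\{x^k\}$ converges. Its limit is the minimizer of $KL(Px,y)$ on $[\alpha,\beta]$ for which $D_F(x,x^0)$ is least.*

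**Proof.** Put $\varepsilon=\lambda-1$ and $H=e^{\varepsilon K}$, so that $1\le\sqrt H\le K/3000$. We take $K$ large whenever necessary.

*Step 1. Notation.* Let $\hat x$ minimize $h$ on the box, and put $\hat y=P\hat x$. By strict convexity of $KL(\cdot,y)$, the set of minimizers is the set $Z$ of lemma 2.1. Let

$$R_i^k=\log\frac{\hat y_i}{(Px^k)_i}\in[-K,K],\qquad E_jf=\sum_iP_{ij}f_i,\qquad\theta_j^k=\lambda E_jR^k.$$

Each $E_j$ is an average. For every vector $f$ we have

$$\sum_jx_j^kE_j\big[e^{R^k}f\big]=\sum_i\hat y_if_i.\tag{3.1}$$

The iteration reads $u^{k+1}=u^k+\theta^k+\gamma$, where $\gamma=-\lambda\nabla h(\hat x)$. By optimality, $\gamma_j>0$ implies $\hat x_j=\beta_j$, and $\gamma_j<0$ implies $\hat x_j=\alpha_j$. Consequently,

$$\Phi_j(w+\gamma_j)-\Phi_j(w)\le\hat x_j\gamma_j\quad\text{for all }w.\tag{3.2}$$

Put $\Delta_j^k=\Phi_j(u_j^{k+1})-\Phi_j(u_j^k)-\hat x_j\gamma_j$. By (2.2) and (3.2), $\Delta_j^k\le x_j^k(e^{\theta_j^k}-1)$. Define also

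$$\psi(R)=\min(R^2,|R|),\qquad g(R)=e^R\big(\lambda R-\tfrac14\psi(R)\big),$$

$$\Psi^k=\sum_i\hat y_i\psi(R_i^k),\qquad d_j^k=\Delta_j^k-x_j^kE_jg(R^k).$$

Equations (2.3) and (3.1) give

$$D_F(\hat x,x^{k+1})-D_F(\hat x,x^k)=-\tfrac14\Psi^k+\sum_jd_j^k.\tag{3.3}$$

We say that pixel $j$ *jumps* at time $k$ if $E_jR^k>K/4$.

*Step 2. Pixels that do not jump.* We claim that such pixels satisfy

$$e^{\theta_j^k}-1\le E_jg(R^k),\qquad\text{and hence}\qquad d_j^k\le0.\tag{3.4}$$

Let $g_0(R)=e^{\lambda R}-1$ for $R\le K/4$, and continue $g_0$ along its tangent line for $R>K/4$. This function is convex. By Jensen's inequality it suffices to show that $g_0\le g$ on $[-K,K]$.

For $-K\le R\le K/4$,

$$e^{-R}g_0(R)=\lambda R+(e^{\varepsilon R}-1-\varepsilon R)-(e^{-R}-1+R).$$

The last bracket is at least $\psi(R)/3$. Since $e^{\varepsilon K/4}\le\sqrt K$, the first bracket is at most

$$\tfrac12\varepsilon^2\sqrt K\,R^2\le\tfrac12\varepsilon^2K^{3/2}\psi(R)\le\tfrac1{12}\psi(R).$$

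For $R>K/4$ we have $e^{-R}g_0(R)\le\lambda e^{\varepsilon K/4}\le2\sqrt K\le3R/4\le e^{-R}g(R)$. This proves (3.4).

*Step 3. Pairing a jump with the next step.* Suppose that $j$ jumps at time $k$. Set $\tilde d_j^k=d_j^k+d_j^{k+1}$ if $\theta_j^{k+1}\le0$, and $\tilde d_j^k=d_j^k$ otherwise. We drop the indices $j$ and $k$, and use a prime for time $k+1$. Put

$$m=xe^\theta,\qquad\zeta=\min(x',m),\qquad\tau=\max(0,-\theta').$$

We claim that

$$\tilde d\le2\sqrt{x\zeta}\,e^{(\theta-\tau)/2}+2x+2\zeta\,E\min(1,e^{R'/2}).\tag{3.5}$$

Note first that $-g(R)\le2\min(1,e^{R/2})$ for all $R$. Indeed, $g(R)\ge0$ for $R\ge0$, while $-g(R)\le2|R|e^R$ for $R<0$.

Suppose that $x'\le m$, and put $w=u+\min(\gamma,0)$. By (3.2), the one or two terms $\Delta$ occurring in $\tilde d$ have sum at most $\Phi(w+\theta-\tau)-\Phi(w)$. For $0\le s\le\theta$,

$$X(w+s)\le\min(xe^s,\zeta)\le\sqrt{x\zeta}\,e^{s/2}.$$

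Integration bounds that sum by the first term of (3.5); if $\tau>\theta$, the sum is negative. The terms involving $g$ are bounded by the other two terms of (3.5).

Suppose instead that $x'>m$, so that $\zeta=m$. We have $\Delta\le m$. If $\theta'\le0$, then (3.4) gives

$$\Delta'\le x'(e^{-\tau}-1)\le m(e^{-\tau}-1)+(x'-m)Eg(R'),$$

so that $d'\le m(e^{-\tau}-1)-mEg(R')$. Whichever sign $\theta'$ has, (3.5) follows from $me^{-\tau}\le2me^{-\tau/2}$.

*Step 4. The total size of the jumps.* Let $L^k=\{i:R_i^k>K/16\}$ and $Y^k=\sum_{i\in L^k}\hat y_i$. Then

$$Y^k\le16\Psi^k/K.\tag{3.6}$$

In this step, sums over $j$ run over the pixels that jump at time $k$. For such a pixel, let $\delta_j=\sum_{i\notin L}P_{ij}$, and let $\rho_j$ be the average of $R_i$ over $L$ with weights $P_{ij}$. Since $E_jR>K/4$ and $R_i\le K$, we have

$$1-\delta_j>\tfrac3{16},\qquad\rho_j>\tfrac14K,\qquad E_jR\le\rho_j-\tfrac3{16}\delta_jK.$$

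Also $\theta_j\le\varepsilon K+E_jR$. Jensen's inequality now gives

$$m_j\le6He^{-3\delta_jK/16}\,x_jE_j[e^R\mathbf 1_L].$$

Summing with the help of (3.1), we obtain

$$\sum_jm_j\le6HY,\qquad\sum_j\delta_jm_j\le12HY/K.\tag{3.7}$$

We now sum the three terms of (3.5). Since $-\tau\le ER'$, Jensen's inequality bounds the first term by

$$2\sqrt H\,E\sqrt{xe^R\cdot\zeta e^{R'}}.$$

For $i\in L\cup L'$, the Cauchy–Schwarz inequality gives

$$\sum_jP_{ij}\sqrt{x_je^{R_i}\zeta_je^{R_i'}}\le\hat y_i.$$

For every other row, the square root is at most $m_je^{-\theta_j/2+K/16}\le m_je^{-K/16}$. The first terms therefore sum to at most

$$2\sqrt H\,(Y+Y'+6He^{-K/16}Y)\le4\sqrt H\,(Y+Y').$$

The second terms sum to at most $12He^{-K/4}Y\le Y$.

In the third terms, the rows outside $L$ contribute at most $24HY/K$, by (3.7). The rows in $L$ contribute at most

$$2\Big(\sum_j\zeta_j\Big)^{1/2}\Big(\sum_{i\in L}\sum_jP_{ij}\zeta_je^{R_i'}\Big)^{1/2}\le5\sqrt H\,Y.$$

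Using (3.6) and $\sqrt H\le K/3000$, we conclude that

$$\sum_j\tilde d_j^k\le(10\sqrt H+24H/K)(Y^k+Y^{k+1})\le\tfrac1{16}(\Psi^k+\Psi^{k+1}).\tag{3.8}$$

*Step 5. Conclusion.* Sum (3.3) over $k<M$. Each term $d_j^k$ occurs in at most one $\tilde d$, and those that occur in none are nonpositive. The quantities $d_j^k$ and $\Psi^k$ are bounded in $k$. Thus (3.8) gives

$$0\le D_F(\hat x,x^M)\le C-\tfrac18\sum_{k<M}\Psi^k,$$

with $C$ independent of $M$. It follows that $R^k\to0$, so every cluster point lies in $Z$. Eventually no pixel jumps, and from then on $D_F(\hat x,x^k)$ is nonincreasing. Lemma 2.1 applies. □

### 3.2. A periodic orbit

The coefficient $2$ in theorem 3.1 cannot be increased.

**Theorem 3.2.** *There is an absolute constant $K_1$ with the following property. Let $K\ge K_1$ and $(\lambda-1)K\ge2\log K+2\log\log K$. Then there is a problem with $J=O(K^2\log K)$ pixels, with $\beta_j=\kappa\alpha_j$ and with a solution of $Px=y$ in the open box, for which algorithm 1.1 with $N=1$ has a nonconstant periodic orbit.*

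We first prescribe the orbit and then solve for $P$ and $y$. At each time one pixel overshoots, and this drives the others down through small entries of $P$. Before a pixel can overshoot again, the value of its row must fall by a factor of nearly $\kappa$. Auxiliary pixels let the logarithm of that value follow a profile of order $-K/s$ at $s$ steps before the overshoot. This keeps the period $O(K\log K)$, which is what produces the coefficient $2$.

**Proof.** All estimates are for $K\to\infty$ and are uniform in $\lambda$.

*Step 1. The profiles.* Put

$$b=\tfrac1{10}\log\log K,\quad A=2\log K+\tfrac32\log\log K,\quad\Lambda=40\log K,\quad\nu=\lceil K\rceil,$$

$$L_a=\Lambda+\frac{16(K-A-b-\Lambda)}{a+15},\qquad1\le a\le\nu.$$

Then $L_1=K-A-b$, and the hypothesis on $\lambda$ gives

$$\lambda L_1\ge K.\tag{3.9}$$

Directly from the definition,

$$L_a-L_\nu\le\nu-a,\qquad L_s-L_a\le(a-s)L_a/16\quad(s<a).\tag{3.10}$$

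The sum $W=\sum_aL_a$ has order $K\log K$. Let $T=\nu+\lceil2W/(3b)\rceil$, so that $T\ge4\nu$ and $T=O(K\log K)$. Define $f_0$ on $\{0,\dots,T-1\}$ by $f_0(0)=A$ and

$$f_0(T-a)=\begin{cases}-L_a,&1\le a\le\nu,\\ \min\{b',\ (a-\nu)b/2-L_\nu\},&\nu<a<T.\end{cases}$$

For $b'\in[b,2b]$, the sum of $f_0$ is $b'(T-\nu)-W+O(\log^2K)$. It is negative at $b'=b$ and positive at $b'=2b$. We choose $b'$ to make it zero. Note that $f_0(k)=b'$ for $1\le k\le\nu$.

For $1\le a\le\nu$ define

$$f_a(k)=\frac{L_a}4\Big(1-\frac{2k}{T-1}\Big),\qquad0\le k<T.$$

Every $f_a$, including $f_0$, is nonincreasing, has sum zero, and is bounded in modulus by $K$. Moreover,

$$f_a(\tau)-f_a(k)\le b(k-\tau)/2\qquad(\tau\le k<T),\tag{3.11}$$

provided that either $a\ge1$, or $a=0$ and $1\le\tau<T-\nu$. In the latter case this uses the first inequality of (3.10).

Set

$$U_a(k)=-\lambda\sum_{s=0}^{k-1}f_a(s),\qquad\xi(u)=\frac{e^{-K}+e^u}{1+e^u},\qquad\varphi_a(k)=\frac{\xi(U_a(k))}{\xi(0)},$$

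and extend $f_a$, $U_a$ and $\varphi_a$ with period $T$. We have $U_a\le0$, so $\varphi_a\le\varphi_a(0)=1$. Also $\varphi_a\le2(e^{-K}+e^{U_a})$.

For $1\le k\le\nu+1$ we have $U_0(k)\le-A-b(k-1)$. The sequence $U_0$ is convex on $\{0,\dots,T\}$. It is at most $-K$ at $k=\nu+1$, and by (3.9) also at $k=T-1$. Hence

$$\varphi_0(k)\le2e^{-A-b(k-1)}+4e^{-K}\qquad(1\le k<T).\tag{3.12}$$

For $a\ge1$ we have $U_a(k)=-\lambda L_ak(T-k)/(4(T-1))$, and so

$$\varphi_a(k)\le2e^{-K}+2e^{-L_a\min(k,T-k)/8}\qquad(1\le k<T).\tag{3.13}$$

*Step 2. The orbit.* Index both the rows and the *active* pixels by pairs $(a,\sigma)$, with $0\le a\le\nu$ and $\sigma\in\mathbb Z/T\mathbb Z$. Let $\mu_0=e^A$, and let $\mu_a=K^2e^{-L_a}$ for $a\ge1$. Give pixel $j=(a,\sigma)$ the bounds $\beta_j=\mu_a/\xi(0)$ and $\alpha_j=\beta_j/\kappa$. Prescribe

$$u_j^k=U_a(k-\sigma),\qquad\text{so that}\qquad x_j^k=\mu_a\varphi_a(k-\sigma).$$

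With $f_j^k=f_a(k-\sigma)$, we have $u^{k+1}-u^k=-\lambda f^k$.

For $0\le\tau<T$, put $c(a,\tau)=T-\tau$ if $a=0$ and $\tau\ge T-\nu$, and $c(a,\tau)=0$ otherwise. To row $i=(a,\sigma)$ we assign the $T$ distinct pixels

$$j(i,\tau)=(c(a,\tau),\ \sigma+\tau).$$

Pixel $j(i,\tau)$ takes its largest value at time $\sigma+\tau$. It equals $i$ exactly when $a=\tau=0$.

*Step 3. Diagonal dominance.* For fixed $a$ and $0\le k,\tau<T$, put

$$B_{k\tau}=e^{f_a(\tau)-f_a(k)}\varphi_{c(a,\tau)}(k-\tau).$$

Then $B_{kk}=1$. We claim that $\sum_{\tau\ne k}B_{k\tau}=o(1)$, uniformly in $a$ and $k$. There are three kinds of term.

(i) Suppose that $c(a,\tau)=0$ and $(a,\tau)\ne(0,0)$. Let $d\in\{1,\dots,T-1\}$ be congruent to $k-\tau$ modulo $T$. By (3.11) and monotonicity, $f_a(\tau)-f_a(k)\le bd/2$. This difference is also at most $L_1+2b$. By (3.12), these terms sum to at most

$$2e^{b-A}\sum_{d\ge1}e^{-bd/2}+4Te^{b-A}=o(1).$$

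(ii) Suppose that $a=\tau=0$. We have $f_0(k)\ge b-b(k-1)/2$ by (3.11), and also $f_0(k)\ge-L_1$. Thus (3.12) gives $B_{k0}\le6e^{-b}=o(1)$.

(iii) Suppose that $a=0$ and $\tau=T-s$, with $1\le s\le\nu$. We use (3.13), together with monotonicity if $k<\tau$, or with the second inequality of (3.10) if $k>\tau$. This gives $B_{k\tau}\le4e^{-\Lambda/16}=4K^{-5/2}$. There are at most $\nu$ such terms.

The claim is proved, and a Neumann series shows that $B^{-1}$ is within $o(1)$ of the identity in the maximum row sum norm. Therefore, for $i=(a,\sigma)$, each $T$-periodic sequence $z^k=e^{f_i^k}(1+o(1))$ has a unique representation

$$z^k=\sum_\tau p_\tau\,\frac{x^k_{j(i,\tau)}}{\mu_{c(a,\tau)}},\qquad\text{and}\qquad p_\tau=e^{f_a(\tau)}(1+o(1))>0.\tag{3.14}$$

The coefficients $p_\tau$ depend linearly on $z$.

*Step 4. The matrix.* We shall take $P=[Q\ \ \mathrm{Id}]$, where $Q$ is square and acts on the active pixels. The identity block gives each row one further pixel, which we call its *slack* pixel.

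Let $\delta=K^{-1}e^{-b}$. Let $\mathcal Q$ be the compact convex set of non-negative matrices with column sums one and all diagonal entries at least $1-\delta$. We define a continuous map $Q\mapsto Q'$ on $\mathcal Q$. The estimates below are uniform on $\mathcal Q$.

Given $Q$, put $r^k=(Q^T)^{-1}f^k$. This sequence is periodic and sums to zero over a period. It satisfies $\|r^k-f^k\|_\infty=O(\delta K)=o(1)$. Define periodic sequences $w_i^k$ by

$$w_i^{k+1}=w_i^k-\lambda r_i^k,\qquad\max_kw_i^k=-K.$$

Then $\xi(w_i^k)\le2e^{-K}=o(e^{f_i^k})$.

For a row $i=(0,\sigma)$, apply (3.14) to $z^k=e^{r_i^k}-\xi(w_i^k)$. Then put $y_i=Q_{ii}\mu_0/p_0=1+o(1)$.

For a row $i=(a,\sigma)$ with $a\ge1$, put $y_i=K^3e^{-3L_a/4}$. Since $x_i^k/y_i\le K^{-1}e^{-L_a/4}\le K^{-1}e^{f_i^k}$, we may apply (3.14) to

$$z^k=e^{r_i^k}-\xi(w_i^k)-Q_{ii}x_i^k/y_i.$$

In both cases, set $Q'_{ij}=y_ip_\tau/\mu_{c(a,\tau)}$ for $j=j(i,\tau)\ne i$. Set the other off-diagonal entries to zero, and choose the diagonal so that the columns sum to one.

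A column $(a,\sigma)$ with $a\ge1$ has a single nonzero off-diagonal entry, which is at most $2K^{-2}\le\delta$. In a column $(0,\sigma)$, the off-diagonal entries sum to at most

$$2Te^{2b-A}+2\nu TK^3e^{-\Lambda/2-A}=O\big(K^{-1}(\log K)^{-3/10}\big).$$

For large $K$ this is less than $\delta=K^{-1}(\log K)^{-1/10}$. Thus $Q'\in\mathcal Q$, and Brouwer's theorem provides a fixed point $Q$.

Take this $Q$ and the corresponding $y$. Give the slack pixel of row $i$ the bounds $[y_i/\kappa,y_i]$ and the dual coordinates $w_i^k$. By construction,

$$(Qx^k)_i+y_i\xi(w_i^k)=y_ie^{r_i^k}.$$

So (1.1) asks for the increments $-\lambda Q^Tr^k=-\lambda f^k$ on the active pixels and $-\lambda r^k$ on the slack pixels. These are the increments we prescribed. We have obtained a nonconstant periodic orbit, with $J=2(\nu+1)T$.

*Step 5. Consistency.* Each row has a time at which $r_i^k<-1$. Hence $(Q\alpha)_i<y_i/e$, where $\alpha$ here denotes the lower bounds of the active pixels. Choose the active part $\hat x$ of an image slightly above $\alpha$, so that $0<(Q\hat x)_i<y_i/2$. Give the slack pixel of row $i$ the value $y_i-(Q\hat x)_i\in(y_i/2,y_i)$. The resulting image lies in the open box and solves $Px=y$. □

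## 4. The relaxed IPA: the case of arbitrary $N$

### 4.1. Convergence

For general blocks the one-pixel inequality suffices, even at the threshold itself.

**Theorem 4.1.** *Let $0<\lambda\le\lambda^*(\kappa)$, and let the data be consistent. For every choice of blocks and every $\alpha<x^0<\beta$, the sequence $\{x^k\}$ converges to the solution of $Px=y$ in $[\alpha,\beta]$ for which $D_F(x,x^0)$ is least.*

**Proof.** Let $\hat x$ be a solution in the box, and put $R_i(x)=\log(y_i/(Px)_i)$. Let $G_j$ be the function (2.4) for pixel $j$. By proposition 2.1(a), every term of the continuous function

$$\Gamma_n(x)=t_n^{-1}\sum\nolimits^n\sum_jP_{ij}G_j(x_j,R_i(x))$$

is non-negative on the closed box.

The function $s\mapsto\Phi_j(u_j^k+s)-\Phi_j(u_j^k)$ is convex and vanishes at zero, and $t_n^{-1}\sum^nP_{ij}\le1$. Hence

$$\Phi_j(u_j^{k+1})-\Phi_j(u_j^k)\le t_n^{-1}\sum\nolimits^nP_{ij}\big[\Phi_j(u_j^k+\lambda R_i(x^k))-\Phi_j(u_j^k)\big].$$

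Insert this in (2.3) and use $y_i=e^{R_i(x^k)}\sum_jP_{ij}x_j^k$. We obtain

$$D_F(\hat x,x^k)-D_F(\hat x,x^{k+1})\ge\Gamma_n(x^k)\ge0.\tag{4.1}$$

By lemma 2.1, it remains to find one cluster point that solves $Px=y$.

The step with block $n$ extends to a continuous map $S_n$ of the closed box. Let $\Omega_n$ be the closed set of cluster points of the iterates to which block $n$ is applied. Then $S_n(\Omega_n)\subset\Omega_{n+1}$, with indices taken modulo $N$.

By (4.1), $\Gamma_n$ vanishes on $\Omega_n$. The strict inequality in proposition 2.1(a) shows that $R_i\ge0$ on $\Omega_n$ for $i\in B_n$. Thus $S_n(x)\ge x$ there.

Start from a point of $\Omega_1$ and apply the maps $S_n$ cyclically. The resulting sequence is coordinatewise nondecreasing. Its limit $x^*$ belongs to every $\Omega_n$ and is fixed by every $S_n$.

Suppose that $R_i(x^*)>0$ for some $i\in B_n$, and choose $j$ with $P_{ij}>0$. The increment in (1.1) is then positive for this $j$. Since $S_n$ fixes $x^*$, the value $x_j^*$ must be $\alpha_j$ or $\beta_j$. At these endpoints $G_j(x_j^*,R_i(x^*))>0$, which contradicts $\Gamma_n(x^*)=0$. Therefore $Px^*=y$. □

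### 4.2. Failure with two pixels

With many blocks, an overshoot in one pixel can be transferred to another at almost no cost in distance. A single step that increases the distance is then enough to destroy convergence.

**Theorem 4.2.** *Let $\lambda>\lambda^*(\kappa)$. There is a problem on a box $[1,\kappa']^2$, with $1<\kappa'\le\kappa$ and with one row in each block, that has the following properties. The system $Px=y$ has a unique solution, which lies in the open box. The sequence $\{x^k\}$ fails to converge for every $x^0$ in a nonempty open set.*

**Proof.** *Step 1. A trapping interval.* We have $\lambda>1$ and $\kappa^*=\kappa^*(\lambda)<\kappa$. Take $u_0$ and $R_0$ from proposition 2.1(b). For the interval $[1,\kappa']$, put

$$z=e^{R_0}X(u_0),\qquad S(u)=u+\lambda\log(z/X(u)).$$

First let $\kappa'=\kappa^*$. The equality $G(X(u_0),R_0)=0$ says that $z$ is the mean of $X$ over $[u_0,S(u_0)]$. Thus $z=X(\hat u)$ for some $\hat u\in(u_0,S(u_0))$. The function $v(u)=D_F(z,X(u))$ is strictly convex, vanishes at $\hat u$, and tends to infinity in both directions.

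Whenever $u<\hat u<S(u)$, let $\phi(u)$ be the point to the left of $\hat u$ with $v(\phi(u))=v(S(u))$. By the implicit function theorem, $\phi$ is analytic in $(u,\kappa')$ near $(u_0,\kappa^*)$. Moreover,

$$v(u)-v(S(u))=G\big(X(u),\log(z/X(u))\big).\tag{4.2}$$

At $\kappa'=\kappa^*$ this is non-negative and vanishes at $u_0$. So $\phi(u)\ge u$, $\phi(u_0)=u_0$ and $\phi'(u_0)=1$. The analytic function (4.2) has isolated zeros, since it tends to $\lambda(z-1)\log z>0$ as $u\to-\infty$. We can therefore choose $u_1<u_0$ such that $\phi$ is defined with $\phi'>0$ on $[u_1,u_0]$, and $\phi(u_1)>u_1$.

These properties persist when $\kappa'$ is slightly larger than $\kappa^*$, and then proposition 2.1(b) gives $\phi(u_0)<u_0$. By the same proposition, we can fix such a $\kappa'\le\kappa$ with

$$\lambda\,\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}<2.\tag{4.3}$$

Now $\phi$ maps $[u_1,u_0]$ into its interior. With $v_0=v(u_0)$ and $v_1=v(u_1)$, this means that

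$$S(u)>\hat u\quad\text{and}\quad0<v_0<v(S(u))<v_1\qquad(u_1\le u\le u_0).\tag{4.4}$$

*Step 2. The system.* Let $\hat x=(z,z)$ and $p(s)=(\min(1,2s),\min(1,2-2s))$. For a large integer $M$, list the rows

$$(1,0),\ p(0),\ p(1/M),\ \dots,\ p(1),$$

followed by the same list with the two entries of each row exchanged. Each row forms a block and has $t_n=1$. Put $y=P\hat x$; then $\hat x$ is the only solution. The two columns have equal sums, and dividing $P$ and $y$ by that sum does not change (1.1). We therefore work with the rows as listed.

Let $U=[X(u_1),X(u_0)]\times[z-\eta,z+\eta]$, and let $U'$ be its image under exchange of the coordinates. For small $\eta>0$ these are disjoint compact subsets of the open box. We show that, for suitable $\eta$ and $M$, the first half of the list maps $U$ into $U'$. By symmetry the second half then maps $U'$ into $U$, which proves the theorem.

*Step 3. Turning the rows.* Let $V=D_F(\hat x,\cdot)$. The set $\mathcal C=\{V\le v_1+1\}$ is a compact subset of the open box. Consider a step $x\mapsto x^+$ from $x\in\mathcal C$ with row $p=p(s)$, and put $r=\langle p,x-\hat x\rangle$. Taylor expansion and (2.3) give, uniformly in $x$ and $s$,

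$$x^+-x=O(|r|),\qquad V(x^+)-V(x)=O(r^2),$$

$$\langle p,x^+-\hat x\rangle=\Big(1-\lambda\frac{\sum_jp_j^2X'(X^{-1}(x_j))}{\langle p,x\rangle}\Big)r+O(r^2).$$

By (2.1), (4.3) and compactness, the factor in parentheses lies in a compact subinterval of $(-1,1)$. Hence there is $\chi\in(0,1)$ such that $|\langle p,x^+-\hat x\rangle|\le\chi|r|$ whenever $|r|$ is small enough.

Start in $U$. By (4.4), after the row $(1,0)$ we have $x_1>z$ and $|x_2-z|\le\eta$, and $D_F(z,x_1)$ lies in a fixed compact subset of $(v_0,v_1)$. Let $r_l$ be the value of $r$ just before the row $p(l/M)$ is applied. As long as the estimates above apply,

$$|r_{l+1}|\le\chi|r_l|+\frac{2\kappa'}M,\qquad\text{so that}\qquad|r_l|\le\chi^l\eta+\frac{2\kappa'}{M(1-\chi)}.$$

The accumulated change in $V$ is then $O(\eta^2+1/M)$. For small $\eta$ and large $M$, induction shows that the iterates remain in $\mathcal C$ with $V\ge v_0/2$, and that the estimates apply for all $l\le M$.

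In particular, $x$ stays a fixed distance from $\hat x$ while $r$ stays small. So the quantity $p_2(x_1-z)-p_1(x_2-z)$ is bounded away from zero. It is positive at first and changes by $O(\eta+1/M)$ at each step, so it remains positive. At the end, where $p=(1,0)$, this says that $x_2<z$.

Choose first $\eta$ small and then $M$ large. At the end we then have $|x_1-z|\le\chi|r_M|\le\eta$. The estimate for $V$ gives $D_F(z,x_2)\in[v_0,v_1]$. The final point therefore lies in $U'$. □

## 5. Summary and conclusions

Positive pixel bounds of ratio at most $\kappa$ allow the steps of Byrne's algorithm to be lengthened by exactly the factor $\lambda^*(\kappa)$, if convergence is required for all consistent data and all blocks. The excess over one is asymptotic to $\log\log\kappa/\log\kappa$, whereas the convexity condition allows only about $2/\sqrt\kappa$. For a single block the excess is asymptotically twice as large, although the Bregman distance to a solution need no longer decrease.

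The single-block theorems require large $\kappa$, and we have not tried to make $K_0$ and $K_1$ small. They leave a gap of order $(\log\log K)/K$ in $\lambda$, and we do not claim that the orbit of theorem 3.2 is attracting. The number of blocks in theorem 4.2 depends on $\lambda$ and $\kappa$, so the threshold for a fixed $N\ge2$ is not determined here.

## Appendix. Proof of proposition 2.1

By scaling we may take $\alpha=1$. Write $x=1+(\beta-1)\sigma$, with $\sigma\in[0,1]$. For $R\ne0$, put $\theta=\lambda|R|$ and $\rho=e^{|R|}$.

### A.1. The sign of $G$

From (2.4),

$$G=\theta(\rho-1)-(\beta-1)\big[\log(1+\sigma(e^\theta-1))-\theta\rho\sigma\big]\qquad(R>0),\tag{A.1}$$

$$\rho G=\theta(\rho-1)-(\beta-1)\big[\theta\sigma+\rho\log(1-\sigma(1-e^{-\theta}))\big]\qquad(R<0).\tag{A.2}$$

For fixed $\theta>0$ and any $\rho\ge1$, let $M_+(\rho)$ and $M_-(\rho)$ be the maxima over $\sigma\in[0,1]$ of the two square brackets. Put

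$$\rho_+=\frac{e^\theta-1}\theta,\qquad\rho_-=\frac\theta{1-e^{-\theta}}.$$

Then $1<\rho_-<\rho_+$, because $2\sinh(\theta/2)>\theta$. Both brackets are concave in $\sigma$. Differentiation shows that $M_\pm(\rho)=0$ for $\rho\ge\rho_\pm$, and that otherwise

$$M_+(\rho)=\log\frac{\rho_+}\rho-1+\frac\rho{\rho_+},\qquad M_-(\rho)=\rho_--\rho+\rho\log\frac\rho{\rho_-}.$$

In the first formula, the maximum is attained at $\sigma=(\rho_+/\rho-1)/(e^\theta-1)\in(0,1)$. For $R>0$ we have $\rho_+/\rho=q(R)$. Thus $G\ge0$ for all $x$ and all $R>0$ if and only if $\beta\le\kappa^*(\lambda)$.

On $[1,\rho_-]$, the function $M_+-M_-$ has second derivative $\rho^{-2}-\rho^{-1}\le0$. It vanishes at $1$, since $\rho_+\rho_-=e^\theta$ and $1/\rho_+=\rho_--\theta$. It is positive at $\rho_-$, and hence on all of $(1,\rho_-]$. For every $\rho>1$ we therefore have either $M_-=0$ or $M_-<M_+$. In both cases (A.2) is positive when $\beta\le\kappa^*(\lambda)$. This proves (a).

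### A.2. Attainment of the infimum

Let $\lambda>1$, and let $\mathcal R(R)$ be the quotient under the infimum in (1.2). We have $q(R)>1$ for large $R$. The denominator of $\mathcal R$ is at most $\log q\le\lambda R$, so

$$\mathcal R(R)\ge e^R-1.\tag{A.3}$$

Also, $\mathcal R$ tends to infinity at positive boundary points of $\{q>1\}$.

Near zero, $\log q=dR+\lambda^2R^2/24+O(R^4)$, where $d=\lambda/2-1$. If $\lambda<2$, then $q<1$ for small $R>0$. If $\lambda=2$, then $\mathcal R\to\infty$ as $R\to0$. If $\lambda>2$, then

$$\mathcal R(R)=\frac{2\lambda}{d^2}\Big(1-\Big(\frac16+\frac1{3d}\Big)R+O(R^2)\Big).$$

In every case the infimum is attained at some $R_0>0$. For $\lambda>2$ we also obtain

$$\kappa^*<1+\frac{2\lambda}{d^2}=\Big(\frac{\lambda+2}{\lambda-2}\Big)^2.$$

This is equivalent to the inequality in (b), which is automatic for $\lambda\le2$.

Let $u_0=\log(\sigma/(1-\sigma))$, where $\sigma$ is the maximizer belonging to $R_0$. Then (A.1) gives $G(X(u_0),R_0)=(\kappa^*-\beta)M_+$, with $M_+>0$. This proves (b).

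### A.3. The size of $\lambda^*(\kappa)$

Take $\beta=\kappa$. By section A.1, the condition $\kappa\le\kappa^*(\lambda)$ is equivalent to

$$\int_0^1X(u+s\lambda R)\,ds\le e^RX(u)\qquad\text{for all }u\text{ and all }R>0.$$

The left side is continuous and increasing in $\lambda$. The condition holds at $\lambda=1$, by (2.1), and fails for large $\lambda$. The admissible values therefore form an interval $(0,\lambda^*(\kappa)]$.

Now fix $c\ne0$, let $K$ be large, and put $\lambda=1+\varepsilon$ with $\varepsilon=(\log K+c)/K$.

Suppose that $c<0$. The sign of $q(R)-1$ is that of $\omega(R)=e^{\varepsilon R}-e^{-R}-\lambda R$. Up to sign and a change of variable, this is the test function of [8]. We have $\omega(0)=\omega'(0)=0$ and $\omega''(0)<0$, and $\omega''$ is increasing. So $\omega$ first decreases and then increases. Since $\omega(K)<0$, we have $q<1$ on $(0,K]$. By (A.3), $\kappa^*(\lambda)\ge\kappa$.

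Suppose that $c>0$, and take $R=K-3\log K$. Then $q(R)\to e^c>1$ and $\mathcal R(R)=O(\kappa/K^2)$. Hence $\kappa^*(\lambda)<\kappa$. This proves (c). □
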